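# The Majority Threshold for Duality Gap Models in Ensemble Inverse Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality gap models in inverse linear optimization fit one cost vector to an ensemble of decisions, some of which may be infeasible. They are understood to minimize the total deviation of the observed objective values from the optimal value. We show that they are relaxations of that problem, and we determine how far they can be improved. Suppose that $f$ decisions are feasible and $k$ are infeasible. If $k\le f$, the absolute duality gap model is exact, as is the relative model restricted to positive optimal values. If $k>f\ge1$, both have approximation ratio $k/f$, and achieving any smaller constant is NP-hard. This hardness holds for each fixed pair $(f,k)$ when costs are non-negative, and for each fixed value of $k/f$ when costs are unrestricted and the feasible set is a cube. For unrestricted costs with $\ell_\infty$ normalization, we give an exact algorithm whose exponent is linear in $k$. Under the Exponential Time Hypothesis, no algorithm with exponent $o(k)$ improves on $k/f$ by a constant factor. If the feasible set is also a polytope in $\mathbb R^n$, we obtain ratio $2\sqrt n+1$ in polynomial time for arbitrary data. This is optimal up to a factor $O(\sqrt{\log n})$ among methods that see the feasible set only through polynomially many forward solves.

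## 1. Introduction

Inverse optimization estimates the objective of a decision problem from observed decisions. When the observations come from experts, heuristics or prediction models, they may be sub-optimal or infeasible. A candidate cost vector is then commonly scored by comparing the objective value of each observation with the optimal value. The resulting errors are the absolute and relative sub-optimality losses (Chan et al. 2025).

Babier et al. (2021) study an ensemble of decisions for a single linear program (LP), with no feasibility assumption. They represent the optimal value by the objective value of a dual feasible vector, which leads to their absolute and relative duality gap models. Under standard normalizations, the absolute model reduces to one LP or to $2n$ LPs. Accordingly, the survey of Chan et al. (2025, Section 4.2.1) states that the absolute sub-optimality loss of a linear forward model can be minimized efficiently by strong duality, without assuming feasible observations.

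A dual feasible vector, however, gives only a lower bound on the optimal value. Feasible decisions push this bound up toward the optimum, while infeasible decisions can pull it down. We show that a simple majority decides the outcome. The duality gap models are exact when at least half of the ensemble is feasible. Otherwise they can fail, but their worst-case ratio, as a function of the proportion of feasible decisions, cannot be improved in polynomial time unless P = NP.

### 1.1. Motivating application

Babier et al. (2021) apply their models to radiation therapy. Eight models each predict a dose for a patient, and inverse optimization turns the predictions into one vector of objective weights. The predictions are not required to satisfy the planning constraints, and some do not.

A planner who is given the resulting weights needs to know whether the reported error is their actual error, and whether a better formulation would find better weights. Our first result answers both questions whenever at least half of the predictions are feasible. Our remaining results describe what can be guaranteed otherwise.

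### 1.2. Contributions

Let $f$ and $k$ count the feasible and infeasible decisions, and let the forward problem have $n$ variables and $m$ constraints. Each result covers the absolute loss, and the relative loss over cost vectors with a positive optimal value.

1. For $f\ge1$, the duality gap models have approximation ratio $\kappa=\max\{1,k/f\}$ (Theorem 1).

2. For $k>f$, achieving any constant ratio below $\kappa$ is NP-hard. This holds for every fixed pair $(f,k)$ with non-negative costs (Theorem 2). With unrestricted costs, it holds for every fixed value of $\kappa$, even on a cube and under any $\ell_p$ normalization (Theorem 3).

3. For unrestricted costs with $\ell_\infty$ normalization, the losses can be minimized exactly in time $(m+2k+2)^{k+2}$ times a polynomial (Theorem 4). Under the Exponential Time Hypothesis (ETH), an exponent $o(k)$ does not even suffice for ratio $(1-\varepsilon)\kappa$ (Theorem 5).

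4. In the same setting, bounded feasible sets admit a polynomial-time algorithm with ratio $2\sqrt n+1$, even if no decision is feasible (Theorem 6). Methods that use only polynomially many forward solves have ratio $\Omega(\sqrt{n/\log n})$ (Proposition 1).

The Electronic Companion contains the proofs.

## 2. Background on ensemble inverse linear optimization

The forward problem is
$$\mathbf{FO}(c):\qquad v(c)=\inf\{c^\top x \mid x\in\mathcal P\},\qquad \mathcal P=\{x\in\mathbb R^n\mid Ax\ge b\},$$
where $A$ has $m$ rows and $\mathcal P$ is full-dimensional. The function $v$ is finite exactly on the cone $\mathcal D=\{A^\top y\mid y\ge0\}$. On that cone it is concave, continuous, piecewise linear and positively homogeneous.

The ensemble consists of $\hat x_1,\dots,\hat x_Q$, with repetitions allowed. Of these, $f$ lie in $\mathcal P$ and $k=Q-f$ do not. We set $\kappa=\max\{1,k/f\}$, with $\kappa=\infty$ if $f=0$. Define
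$$\Phi(c,t)=\sum_{q=1}^Q|c^\top\hat x_q-t|,\qquad L(c)=\Phi(c,v(c)).$$
Given a polyhedral cone $\mathcal C$ and a norm $\|\cdot\|_N$, the absolute and relative sub-optimality problems are
$$\begin{aligned}
\mathbf{ASO}:&\quad z^*_{\rm A}=\min\{L(c)\mid c\in\mathcal C\cap\mathcal D,\ \|c\|_N=1\},\\
\mathbf{RSO}:&\quad z^*_{\rm R}=\min\{L(c)/v(c)\mid c\in\mathcal C,\ v(c)>0\}.
\end{aligned}$$
We assume that the problem under discussion is feasible. The corresponding models of Babier et al. (2021) are
$$\begin{aligned}
\mathbf{GIO}_{\rm A}:&\quad \tilde z_{\rm A}=\min\{\Phi(c,b^\top y)\mid A^\top y=c,\ y\ge0,\ c\in\mathcal C,\ \|c\|_N=1\},\\
\mathbf{GIO}^+_{\rm R}:&\quad \tilde z_{\rm R}=\min\{\Phi(c,1)\mid A^\top y=c,\ y\ge0,\ c\in\mathcal C,\ b^\top y=1\}.
\end{aligned}$$
The second is the LP for the positive branch of their relative model, which is the branch used in their application.

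We focus on the two settings in which they solve $\mathbf{GIO}_{\rm A}$ in polynomial time for arbitrary data.

- In the *non-negative setting*, $\mathcal C=\mathbb R^n_+$ and $\|\cdot\|_N=\|\cdot\|_1$. The model is one LP.
- In the *unrestricted setting*, $\mathcal C=\mathbb R^n$ and $\|\cdot\|_N=\|\cdot\|_\infty$. The model splits into $2n$ LPs.

Inputs are rational, and $I$ denotes their encoding length. An algorithm has *ratio* $\gamma$ if it returns an admissible cost vector whose loss is at most $\gamma$ times the optimum.

Babier et al. interpret $\{x\mid c^\top x=b^\top y\}$ as a supporting hyperplane of $\mathcal P$, and the proof of their Corollary 3 identifies $b^\top y$ with $v(c)$. Their constraints give only $b^\top y\le v(c)$. The difference can change the imputed cost vector.

**Example 1.** Let $\mathcal P=[1,7]^2$, $\hat x_1=(-2,1)$ and $\hat x_2=(-2,1+\delta)$, where $0<\delta<1$. Put multiplier $3/2$ on $x_1\ge1$ and multiplier $1/2$ on $-x_1\ge-7$. Then $c=(1,0)$ and $b^\top y=-2$, so $\tilde z_{\rm A}=0$ in both settings. No other cost vector attains this value: it requires $c_2=0$, and $c=(-1,0)$ would need $b^\top y=2>v(c)$.

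However, $L(1,0)=6$, whereas $L(0,1)=\delta$. The model reports a perfect fit and returns a cost vector whose loss is at least $6/\delta$ times the optimum.

## 3. Approximability of the sub-optimality loss with an ensemble of decisions

### 3.1. The duality gap models

We first bound the error of the existing models, and then show that the bound is the best possible.

**Theorem 1.** *Assume $f\ge1$, and let $\mathcal C$ and $\|\cdot\|_N$ be arbitrary. If $\tilde c$ is an optimal cost vector for $\mathbf{GIO}_{\rm A}$, then*
$$\tilde z_{\rm A}\le z^*_{\rm A}\le L(\tilde c)\le\kappa\,\tilde z_{\rm A}.$$
*If $\tilde c$ is an optimal cost vector for $\mathbf{GIO}^+_{\rm R}$, then*
$$\tilde z_{\rm R}\le z^*_{\rm R}\le L(\tilde c)/v(\tilde c)\le\kappa\,\tilde z_{\rm R}.$$
*In particular, both models are exact when $k\le f$.*

Lowering $b^\top y$ below $v(c)$ by one unit adds one unit of error for each feasible decision. It removes at most one unit for each infeasible decision. The size of the constraint violations therefore plays no role.

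**Non-negative cost vectors.** The bound in Theorem 1 ignores the geometry of $\mathcal P$, so one might expect a more careful method to beat it. In the non-negative setting, this is hard for every composition of the ensemble with an infeasible majority.

**Theorem 2.** *Fix integers $k>f\ge0$. In the non-negative setting, it is NP-hard to distinguish $z^*_{\rm A}=f$ from $z^*_{\rm A}=k$ on instances with $f$ feasible and $k$ infeasible decisions. On such instances, for every constant $\gamma$ with $1\le\gamma<\kappa$, achieving ratio $\gamma$ is NP-hard for both $\mathbf{ASO}$ and $\mathbf{RSO}$.*

For an ensemble of eight decisions, and assuming P ≠ NP, the best polynomial-time ratios are therefore as follows.

| Infeasible decisions | 0 to 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Best ratio | $1$ | $5/3$ | $3$ | $7$ | $\infty$ |

**Unrestricted cost vectors.** The proof of Theorem 2 combines the sign restriction with an unbounded feasible set. If the ensemble may grow, neither is needed, and the forward problem can be trivial.

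**Theorem 3.** *Let $\mathcal C=\mathbb R^n$ and $\|\cdot\|_N=\|\cdot\|_p$ for some $p\in[1,\infty]$. Fix $\kappa_0>1$, rational or infinite, and a constant $\gamma$ with $1\le\gamma<\kappa_0$. Achieving ratio $\gamma$ for $\mathbf{ASO}$ is NP-hard on instances with $\mathcal P=[-1,1]^n$ and $\kappa=\kappa_0$. The same holds for $\mathbf{RSO}$ with $\mathcal P$ a translate of this cube.*

For $p=\infty$, the duality gap model is solvable in polynomial time. The hardness thus comes from requiring the fitted hyperplane to touch $\mathcal P$.

### 3.2. Beyond the duality gap models

We now give two methods that improve on Theorem 1. Both search for a hyperplane that fits the data and lies at or above the optimal level, that is, a pair $(c,t)$ with $t\ge v(c)$. The relaxation supplies a pair with $t\le v(c)$. The segment between the two pairs contains a supporting hyperplane, and convexity of $\Phi$ bounds its error.

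**General solution method.** In the unrestricted setting, the search can be confined to the edges of a polyhedron defined by at most $k+1$ equations in non-negative variables.

**Theorem 4.** *In the unrestricted setting, $\mathbf{ASO}$ and $\mathbf{RSO}$ can be solved exactly in time $(m+2k+2)^{k+2}\,I^{O(1)}$.*

The next result shows that an exponent of order $k$ is needed even for a small improvement over $\kappa$. It also covers the case in which $\kappa$ grows with the instance. ETH is the hypothesis that, for some $\delta>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{\delta s})$.

**Theorem 5.** *Consider either setting and either of $\mathbf{ASO}$ and $\mathbf{RSO}$. Fix $\varepsilon\in(0,1)$ and a rational $\kappa_0>1$. Each of the following tasks is NP-hard:*

1. *achieving ratio $(1-\varepsilon)\kappa_0$ on instances with $\kappa=\kappa_0$;*
2. *achieving ratio $(1-\varepsilon)k$ on instances with $f=1$;*
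3. *achieving any finite ratio on instances with $f=0$.*

*Under ETH, none of them can be done in time $\varphi(k)\,I^{o(k)}$ for any computable function $\varphi$.*

**Bounded feasible sets.** The feasible sets in the proof of Theorem 5 are unbounded. For polytopes, there is a guarantee that does not depend on the data. By Example 1, $\mathbf{GIO}_{\rm A}$ has no such guarantee even in the plane.

**Theorem 6.** *In the unrestricted setting, assume that $\mathcal P$ is bounded. Then $\mathbf{ASO}$ and $\mathbf{RSO}$ have deterministic polynomial-time algorithms with ratio $\min\{\kappa,\,2\sqrt n+1\}$. The algorithms are exact if $Q<n$.*

By Theorem 3, $2\sqrt n+1$ cannot be replaced by a constant unless P = NP.

A sharper bound holds when $\mathcal P$ is available only through a *forward solver*. In this model, an algorithm is given the data, a bound on the encoding length of the vertices of $\mathcal P$, and an oracle that returns an optimal solution of $\mathbf{FO}(c)$. The ratio $2\sqrt n+1$ is still attainable. Our algorithm uses $\mathcal P$ only to evaluate $v$ and to solve LPs with the constraint $t\le v(c)$. The solver separates over this constraint, so the ellipsoid method applies (Grötschel et al. 1988).

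**Proposition 1.** *In the unrestricted setting, consider a randomized algorithm for $\mathbf{ASO}$ or $\mathbf{RSO}$ that accesses a polytope only through polynomially many calls to a forward solver. For every large $n$, there is an instance with $f=0$ on which, with probability at least $3/4$, the output is inadmissible or has loss $\Omega(\sqrt{n/\log n})$ times the optimum.*

### 3.3. Summary of results and comparison with literature

Table 1 collects the bounds.

**Table 1.** Upper and lower bounds for $\mathbf{ASO}$ and $\mathbf{RSO}$.

| Instances | Upper bound | Lower bound |
|---|---|---|
| Either setting, $k\le f$ | Exact in polynomial time | — |
| Non-negative, fixed $k>f\ge1$ | Ratio $k/f$ | Smaller constants are NP-hard |
| Unrestricted, cube, fixed $k/f>1$ | Ratio $k/f$ | Smaller constants are NP-hard |
| Unrestricted, parameter $k$ | Exact in time $I^{O(k)}$ | No ratio $(1-\varepsilon)\kappa$ in time $\varphi(k)I^{o(k)}$ under ETH |
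| Unrestricted, polytope, any data | Ratio $2\sqrt n+1$ | $\Omega(\sqrt{n/\log n})$ with only a forward solver |

The LP methods of Babier et al. (2021) recalled in Section 2 correctly solve the formulations for which they were designed. Theorem 1 gives a condition under which those formulations minimize the sub-optimality loss. Theorems 2 and 3 show that, unless P = NP, no efficient reformulation does so for all data. The tractability statement in Chan et al. (2025) therefore needs an assumption on the data, and one half is the smallest fraction of feasible decisions that suffices.

The closest earlier hardness result is that of Ahmed and Guan (2005). They prove that it is NP-hard to choose, from a given set, the cost vector whose optimal value is nearest to a target. The case $(f,k)=(0,1)$ of Theorem 2 is a homogeneous version of their problem, and we regard that case as a variant of their theorem. Our contribution is the exact threshold for mixed ensembles, together with hardness when no set of cost vectors is prescribed.

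Aswani et al. (2018) prove NP-hardness for a decision space loss with parametrized convex forward problems. For a single LP with unrestricted costs, the decision space model reduces to $m$ convex problems (Babier et al. 2021). Theorem 3 shows that, in this case, the objective space problem is the hard one. Mohajerin Esfahani et al. (2018) use signed and one-sided sub-optimality losses. These are convex in $c$ and do not penalize an observation for beating the optimal value, so our lower bounds do not apply to them. Buchheim and Duer (2025) classify a different question, namely whether some point of a target set can be made exactly optimal.

Several of our tools are borrowed, and the companion credits each one where it is used.

## 4. Consequences for model evaluation

**Goodness of fit.** The coefficient of complementarity of Chan et al. (2019) and Babier et al. (2021) has the form $\rho=1-\tilde z_{\rm A}/\Delta$ for the absolute model. Here $\Delta$, assumed positive, is the average error of the constraint hyperplanes. Let $\rho^*=1-z^*_{\rm A}/\Delta$ be its counterpart for the actual loss. The following is immediate from Theorem 1.

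**Corollary 1.** *If $f\ge1$, then $1-\rho\le1-\rho^*\le\kappa(1-\rho)$.*

Thus $\rho=\rho^*$ when at least half of the decisions are feasible. One feasible decision is enough for $\rho=1$ to certify that the data lie on a supporting hyperplane. Without one, the certificate can fail. In Example 1 we have $\rho=1$, but the only line through both observations misses $\mathcal P$.

**Treatment planning.** Babier et al. (2021) report a feasibility rate for each of their eight predictors. These rates correspond to an average of $1.053$ infeasible predictions per patient. Taking them at face value, Markov's inequality shows that fewer than 22% of patients have five or more infeasible predictions. Theorem 1 allows any polyhedral cone $\mathcal C$, so it shows that their eight-point models are exact for at least 78% of patients.

## 5. Conclusion

The duality gap models minimize the sub-optimality losses defined in Section 2 whenever at least half of the ensemble is feasible. For each smaller positive proportion of feasible decisions, they attain the best ratio available in polynomial time in the two settings we study, unless P = NP. With unrestricted costs, better guarantees can be obtained by spending time exponential in the number of infeasible decisions or, on polytopes, by letting the ratio depend on the dimension.

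One gap remains. For explicitly given polytopes, unrestricted costs and no feasible decision, we rule out every constant ratio and achieve $2\sqrt n+1$. We do not know the correct growth rate.

---

# Electronic Companion

## EC.1. Proofs of Statements

Three observations apply to all of the reductions.

- The loss of a given cost vector is computable by linear programming. A gap between the optimal values of yes-instances and no-instances therefore rules out every ratio smaller than the gap.
- Redundant constraints can be deleted in polynomial time without changing $\mathcal P$ or the losses.
- Translating $\mathcal P$ and the data by the same vector $a$ preserves $L$, $f$ and $k$, and adds $c^\top a$ to $v(c)$.

### EC.1.1. The guarantee for the duality gap models

**Proof of Theorem 1.** Let $c\in\mathcal D$ and $t\le v(c)$, and put $s=v(c)-t$. If $\hat x_q$ is feasible, then $c^\top\hat x_q\ge v(c)$, so
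$$|c^\top\hat x_q-v(c)|=|c^\top\hat x_q-t|-s.$$
If $\hat x_q$ is infeasible, then $|c^\top\hat x_q-v(c)|\le|c^\top\hat x_q-t|+s$. Summing gives $L(c)\le\Phi(c,t)+(k-f)s$. The feasible decisions alone give $\Phi(c,t)\ge fs$. Hence
$$L(c)\le\kappa\,\Phi(c,t).\tag{EC.1}$$

By strong duality, each $c\in\mathcal D$ has a dual feasible $y$ with $b^\top y=v(c)$. This gives $\tilde z_{\rm A}\le z^*_{\rm A}$. After scaling to $v(c)=1$, it also gives $\tilde z_{\rm R}\le z^*_{\rm R}$.

If $(\tilde c,\tilde y)$ is optimal for $\mathbf{GIO}_{\rm A}$, apply (EC.1) with $t=b^\top\tilde y$. If it is optimal for $\mathbf{GIO}^+_{\rm R}$, then $v(\tilde c)\ge1$, and (EC.1) with $t=1$ gives $L(\tilde c)/v(\tilde c)\le L(\tilde c)\le\kappa\tilde z_{\rm R}$. □

### EC.1.2. Non-negative cost vectors

Let $G$ be a graph whose vertex set $V$ is partitioned into non-empty classes $V_1,\dots,V_r$. A *transversal* contains one vertex from each class. Deciding whether $G$ has an independent transversal is the multicolored clique problem in the complement of $G$. It is NP-hard, and under ETH it has no algorithm with running time $\varphi(r)|V|^{o(r)}$ for computable $\varphi$ (Chen et al. 2006; Cygan et al. 2015, Chapter 14). We may assume that $r\ge3$ and that $G$ has an edge.

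Let $\mathcal P_G\subset\mathbb R^V$ be defined by
$$\begin{aligned}
x_u&\ge-1&&\text{for all }u\in V,\\
x_u+x_{u'}+(r-2)x_{u''}&\ge0&&\text{for all edges }uu'\text{ and all }u''\notin\{u,u'\}.
\end{aligned}\tag{EC.2}$$
This polyhedron contains $\mathbb R^V_+$, and its cone $\mathcal D$ is $\mathbb R^V_+$. For $c\ge0$, put $\sigma(c)=-\min\{c^\top x\mid x\in\mathcal P_G\}$. Then $\sigma$ is sublinear and $0\le\sigma(c)\le\|c\|_1$.

Write $c(V_j)=\sum_{u\in V_j}c_u$. Call $c\ge0$ *balanced* if these $r$ sums are equal.

**Lemma EC.1.** *If $S$ is an independent transversal, then $\sigma(\mathbf 1_S)=r$. If there is no independent transversal, then $\sigma(c)=0$ for every balanced $c$.*

*Proof.* Let $S$ be an independent transversal. Set $x_u=-1$ on $S$ and $x_u=r$ elsewhere. Every edge has an endpoint outside $S$, so each edge constraint has left-hand side at least $r-1-(r-2)=1$. Hence $x\in\mathcal P_G$ and $\sigma(\mathbf 1_S)=r$.

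Now suppose that a transversal $S$ contains an edge $uu'$. Averaging the $r-2$ constraints with $u''\in S\setminus\{u,u'\}$ gives $\mathbf 1_S^\top x\ge0$ on $\mathcal P_G$. Thus $\sigma(\mathbf 1_S)=0$.

A balanced vector with common class sum $\beta>0$ can be written as
$$c=\beta\sum_S\Big(\prod_{u\in S}\frac{c_u}{\beta}\Big)\mathbf 1_S,$$
where $S$ ranges over the transversals. The second claim follows by sublinearity. □

**Proof of Theorem 2.** Define a matrix $H$ by $(Hc)_j=c(V_j)-c(V_{j+1})$ for $j=1,\dots,r$, with indices taken cyclically. Let
$$\mathcal P=\{(x,\zeta)\in\mathbb R^V\times\mathbb R^r\mid x+H^\top\zeta\in\mathcal P_G\},$$
which is full-dimensional. The ensemble consists of $f$ copies of $(0,0)$ and $k$ copies of $(-\mathbf 1,0)$. The first point is feasible. The second violates an edge constraint.

For a cost vector $(c,c')$,
$$c^\top x+c'^\top\zeta=c^\top(x+H^\top\zeta)+(c'-Hc)^\top\zeta.$$
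The optimal value is therefore finite exactly when $c\ge0$ and $c'=Hc$, and it then equals $-\sigma(c)$. The entries of $Hc$ sum to zero, so $c'\ge0$ forces $Hc=0$.

The admissible cost vectors are thus the vectors $(c,0)$ with $c$ balanced and $\|c\|_1=1$. For these,
$$L(c,0)=f\sigma(c)+k\big(1-\sigma(c)\big),\qquad 0\le\sigma(c)\le1.$$
By Lemma EC.1, $z^*_{\rm A}=f$ if $G$ has an independent transversal, and $z^*_{\rm A}=k$ otherwise.

For $\mathbf{RSO}$, translate the instance by $(T\mathbf 1,0)$ with $T>1$. The optimal value of each cost vector above becomes $T-\sigma(c)>0$. Hence $z^*_{\rm R}\le f/(T-1)$ in the first case and $z^*_{\rm R}=k/T$ in the second. Since $\gamma f<k$, a large constant $T$ gives $\gamma f/(T-1)<k/T$. □

### EC.1.3. The cube

For a matrix $M$, let $\mu(M)=\min_{w\ne0}\|Mw\|_1/\|w\|_1$. The next lemma is a tool for which we claim no novelty. Its first step adapts the reduction of Gupta et al. (2013) from maximum cut to sparsest cut. Its second step is the tensor amplification that is standard for matrix norms (see Bhaskara and Vijayaraghavan 2011).

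**Lemma EC.2.** *For every fixed rational $\eta\in(0,1)$, it is NP-hard to distinguish rational matrices with $\mu(M)\le\eta$ from those with $\mu(M)\ge1/\eta$.*

*Proof.* For a graph with edge set $E$ and no isolated vertices, let $\alpha$ be the largest fraction of edges in a cut. There are rational constants $0<\alpha_0<\alpha_1\le1$ for which it is NP-hard to distinguish $\alpha\ge\alpha_1$ from $\alpha\le\alpha_0$ (Papadimitriou and Yannakakis 1991; Arora et al. 1998).

*Step 1.* Orient the edges arbitrarily and set $\pi_i=\deg(i)/(2|E|)$, so that $\sum_i\pi_i=1$. For variables $s$, $(u_i)$ and $(g_e)$, define
$$\begin{aligned}
U&=|s|+\sum_i\pi_i|u_i|+\frac1{|E|}\sum_e|g_e|,\\
W&=\sum_i\pi_i\max\{|u_i|,|s|\}+Y,\qquad Y=\frac1{|E|}\sum_{e=ij}\Big|g_e-\frac{u_i-u_j}2\Big|.
\end{aligned}$$
Let $w=(s,(\pi_iu_i),(g_e/|E|))$. Then $U=\|w\|_1$. Since $\max\{|u|,|s|\}=(|u+s|+|u-s|)/2$, we have $W=\|M_0w\|_1$ for an explicit rational matrix $M_0$.

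Let $u_i'$ be $u_i$ clipped to $[-|s|,|s|]$, and put $X=\sum_i\pi_i|u_i-u_i'|$. Then $W=|s|+X+Y$ and $\sum_i\pi_i|u_i|\le|s|+X$. A convex function on a cube is maximized at a vertex, so
$$\frac1{|E|}\sum_{e=ij}\frac{|u_i'-u_j'|}{2}\le\alpha|s|.$$
The triangle inequality now gives $|E|^{-1}\sum_e|g_e|\le\alpha|s|+X+Y$. Therefore
$$U\le(2+\alpha)|s|+2X+Y\le(2+\alpha)W.$$
Equality holds when $s=1$, $u$ is the sign vector of a maximum cut, and $g_{ij}=(u_i-u_j)/2$. Thus $\mu(M_0)=1/(2+\alpha)$.

*Step 2.* Use the entrywise $\ell_1$ norm on matrices $Z$. Applying the definition of $\mu$ first to columns and then to rows gives
$$\|MZM'^\top\|_1\ge\mu(M)\|ZM'^\top\|_1\ge\mu(M)\mu(M')\|Z\|_1.$$
Equality holds for the outer product of two minimizers. Hence $\mu(M\otimes M')=\mu(M)\mu(M')$.

Choose a constant $j$ with $\big((2+\alpha_1)/(2+\alpha_0)\big)^j\ge\eta^{-2}$. The matrix $M=\eta(2+\alpha_1)^jM_0^{\otimes j}$ has polynomial size and the required gap. □

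The following construction is used in both Theorem 3 and Proposition 1. Let $K\subset\mathbb R^d$ be a full-dimensional polytope containing $0$, and put $\sigma_K(w)=-\min_{x\in K}w^\top x\ge0$. Let $M$ have rows $M_1,\dots,M_R\in\mathbb R^d$, and let $k$ be a positive multiple of $2R$.

Set $\mathcal P=[-1,1]\times K$. The ensemble consists of $f$ copies of the feasible point $(-1,0)$ and $k/(2R)$ copies of each infeasible point $(-2,\pm RM_i)$.

**Lemma EC.3.** *This instance has the following properties.*

1. *Every $c=(c_0,w)$ satisfies $\|Mw\|_1\le L(c)/k$ and $|c_0|\le L(c)/k+\sigma_K(w)$.*
2. *If $\sigma_K(w)=1$, then $L(1,w)=f+k\|Mw\|_1$.*
3. *After translation by $(T,0)$ with $T>2$, every $c$ has $v(c)\le T|c_0|$, and the vectors in statement 2 have $v(1,w)=T-2$.*

*Proof.* Before translation, $v(c)=-|c_0|-\sigma_K(w)$. This gives statement 3.

Put $\tau=|c_0|-2c_0+\sigma_K(w)$. For the infeasible points, $c^\top\hat x_q-v(c)=\tau\pm RM_i^\top w$. Using $|\tau+a|+|\tau-a|=2\max\{|\tau|,|a|\}$, we obtain
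$$L(c)=f\big(|c_0|-c_0+\sigma_K(w)\big)+\frac kR\sum_{i=1}^R\max\{|\tau|,\,R|M_i^\top w|\}.$$
Hence $L(c)\ge k\max\{|\tau|,\|Mw\|_1\}$. Also, $|c_0|\le\big||c_0|-2c_0\big|\le|\tau|+\sigma_K(w)$. Together these prove statement 1. Statement 2 follows from the displayed formula, because $\tau=0$ in that case. □

**Proof of Theorem 3.** Write $\kappa_0=a_1/a_2$ with integers $a_1>a_2\ge0$. Take $M$ from Lemma EC.2. Apply Lemma EC.3 with $K=[-1,1]^d$, $k=2Ra_1$ and $f=2Ra_2$. Then $\mathcal P$ is a cube and $\sigma_K(w)=\|w\|_1$.

If $\mu(M)\le\eta$, choose $w$ with $\|w\|_1=1$ and $\|Mw\|_1\le\eta$. Since $\|(1,w)\|_p\ge1$, statement 2 gives $z^*_{\rm A}\le f+k\eta$.

If $\mu(M)\ge1/\eta$, statement 1 gives $\|w\|_1\le\eta L(c)/k$ for every $c=(c_0,w)$. Therefore
$$\|c\|_p\le\|c\|_1\le L(c)/k+2\|w\|_1\le(1+2\eta)L(c)/k,$$
and $z^*_{\rm A}\ge k/(1+2\eta)$.

The gap is $a_1/\big((1+2\eta)(a_2+a_1\eta)\big)$. It tends to $\kappa_0$ as $\eta\to0$, so it exceeds $\gamma$ for a small constant $\eta$.

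After translation, statement 3 gives $z^*_{\rm R}\le(f+k\eta)/(T-2)$ in the first case and $z^*_{\rm R}\ge k/((1+2\eta)T)$ in the second. This gap also exceeds $\gamma$ when $T$ is a large constant. □

### EC.1.4. The general solution method and its running time

In the unrestricted setting, write $p=(c,t)$ and define $\psi(p)=t-v(c)$ on $\mathcal D\times\mathbb R$. This function is continuous and sublinear. By duality, $\psi(p)\le0$ holds exactly when some $y\ge0$ satisfies $A^\top y=c$ and $b^\top y\ge t$. The constraint $\psi(p)\le0$ can therefore be included in an LP.

For a linear functional $\nu$, let
$$\Sigma_\nu=\{p\in\mathcal D\times\mathbb R\mid\nu(p)=1\},\qquad z_\nu=\min\{\Phi(p)\mid p\in\Sigma_\nu,\ \psi(p)=0\}.$$
The feasible set of this problem is a finite union of polyhedra, so the minimum is attained whenever that set is non-empty.

For $\mathbf{RSO}$, take $\nu(p)=t$, which gives $z_\nu=z^*_{\rm R}$. For $\mathbf{ASO}$, take the $2n$ functionals $\nu(p)=\pm c_j$. Every normalized cost vector satisfies one of the equations $\pm c_j=1$. Conversely, a vector satisfying such an equation has $\|c\|_\infty\ge1$, so normalizing it does not increase $L$. Hence $z^*_{\rm A}=\min_\nu z_\nu$, as in the polyhedral decomposition of Babier et al. (2021).

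Our algorithms treat each $\nu$ in turn and keep the best solution found. It suffices to analyze one $\nu$ with $z_\nu<\infty$. Treating the regions $\psi\le0$ and $\psi\ge0$ separately parallels the reductions to concave maximization and minimization in Ahmed and Guan (2005).

**Lemma EC.4.** *The following tasks take polynomial time.*

1. *Given a rational segment or ray $p(\theta)$ in $\Sigma_\nu$, starting at $\theta=0$, find the least $\theta$ with $\psi(p(\theta))\ge0$, or determine that none exists.*
2. *Given a rational $p^+\in\Sigma_\nu$ with $\psi(p^+)\ge0$, find $p\in\Sigma_\nu$ with $\psi(p)=0$ and $\Phi(p)\le\max\{z_\nu,\Phi(p^+)\}$.*

*Proof.* 1. Return $0$ if $\psi(p(0))\ge0$. Otherwise, use an LP to find the supremum $\theta^*$ of the parameters with $\psi(p(\theta))\le0$. By convexity, $\psi(p(\theta))<0$ for $\theta<\theta^*$. If the segment or ray continues beyond $\theta^*$, continuity gives $\psi(p(\theta^*))=0$. Thus $\theta^*$, when finite, is the only candidate to test.

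2. Use an LP to find a minimizer $p^-$ of $\Phi$ over $\{p\in\Sigma_\nu\mid\psi(p)\le0\}$. Then $\Phi(p^-)\le z_\nu$. Apply statement 1 to the segment from $p^-$ to $p^+$. By continuity, the point found has $\psi=0$. The bound follows from convexity of $\Phi$. □

The next proof uses the principle that an LP with one reverse convex constraint has a solution on an edge (Hillestad and Jacobsen 1980). We give the argument because our polyhedron may be unbounded.

**Proof of Theorem 4.** Replace every feasible decision by the centroid of the feasible decisions, as in Proposition 2 of Babier et al. (2021). This leaves $L$ unchanged, because the feasible decisions have non-negative gaps. The ensemble now has $s\le k+1$ distinct points $\xi_1,\dots,\xi_s$, with multiplicities $\omega_1,\dots,\omega_s$.

For $\pi=(y,e^+,e^-)\in\mathbb R_+^{m+2s}$, define $p(\pi)=(c,t)$ by
$$c=A^\top y,\qquad t=c^\top\xi_1-e_1^++e_1^-.$$
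Let $\Pi$ be the set of $\pi\ge0$ that satisfy the $s$ equations
$$\nu(c,t)=1,\qquad c^\top\xi_i-t=e_i^+-e_i^-\quad(i=2,\dots,s).$$
Put $\ell(\pi)=\sum_i\omega_i(e_i^++e_i^-)$. On $\Pi$ we have $\ell(\pi)\ge\Phi(p(\pi))$, and every point of $\Sigma_\nu$ has a preimage for which equality holds.

*Claim.* Some vertex or edge of $\Pi$ contains a point $\pi$ with $\psi(p(\pi))\ge0$ and $\ell(\pi)\le z_\nu$.

The pointed polyhedron $\Pi'=\Pi\cap\{\ell\le z_\nu\}$ contains a point with $\psi(p(\pi))=0$. Write this point as a convex combination of vertices of $\Pi'$ plus a non-negative combination of its extreme recession directions. Every vertex of $\Pi'$ lies on a vertex or edge of $\Pi$. The claim therefore holds if some vertex $\pi$ of $\Pi'$ has $\psi(p(\pi))\ge0$.

Otherwise, sublinearity gives an extreme recession direction $h$ of $\Pi'$ with $\psi(p(h))>0$. Let $F\subseteq\Pi'$ be the face of $\Pi$ on which $\ell$ is minimized. The polyhedra $F$ and $\Pi'$ have the same recession cone, consisting of the recession directions of $\Pi$ on which $\ell$ vanishes. Each extreme recession direction of a pointed polyhedron is the direction of an unbounded edge. So $F$ has an edge $\{\pi_0+\theta h\mid\theta\ge0\}$, which is also an edge of $\Pi$. Along it,
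$$\psi(p(\pi_0+\theta h))/\theta\to\psi(p(h))>0.$$
This proves the claim.

A face of $\Pi$ with support $J$ has dimension at least $|J|-s$. All vertices and edges can therefore be listed by examining at most $(m+2s)^{s+1}$ supports. Orient each edge so that $\ell$ is non-decreasing along it. On an unbounded edge this is the direction away from its vertex, since $\ell\ge0$.

Apply Lemma EC.4(1) to the image of each vertex and edge, and keep the point with the least $\ell$. By the claim, this gives $p^+$ with $\psi(p^+)\ge0$ and $\Phi(p^+)\le z_\nu$. Lemma EC.4(2) then returns an optimal solution. □

**Proof of Theorem 5.** Use the polyhedron $\mathcal P_G$ from (EC.2). In both settings, the cost vectors with a finite optimal value are the non-negative ones.

Fix a rational $\eta\in(0,\varepsilon/2)$ and put $\Lambda=(r^2+1)/\eta$. For task 1, write $\kappa_0=a_1/a_2$ with positive integers and set $(f,k)=(a_2r,a_1r)$. For tasks 2 and 3, set $(f,k)=(1,r)$ and $(0,r)$, respectively.

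The ensemble consists of $f$ copies of $0$ and $k/r$ copies of each point
$$-\mathbf 1+\Lambda(\mathbf 1-r\mathbf 1_{V_j}),\qquad j=1,\dots,r.$$
The $j$th point is infeasible, since its coordinates in $V_j$ are below $-1$.

For $c\ge0$ with $\|c\|_1=1$, let $\delta_j=1-r\,c(V_j)$. Then $\sum_j\delta_j=0$ and
$$L(c)=f\sigma(c)+\frac kr\sum_{j=1}^r|\sigma(c)-1+\Lambda\delta_j|.\tag{EC.3}$$

Suppose first that $S$ is an independent transversal. By Lemma EC.1, the vector $c=\mathbf 1_S/r$ has $\sigma(c)=1$ and $L(c)=f$. It also has $\|c\|_\infty=1/r$.

Now suppose that there is no independent transversal. We distinguish two cases for $c$.

- Suppose that $|\delta_j|\le\eta$ for all $j$. Scale down each class of $c$ to the smallest class sum. This writes $c=c'+c''$, where $c'$ is balanced, $c''\ge0$ and $\|c''\|_1=\max_j\delta_j\le\eta$. Lemma EC.1 gives $\sigma(c)\le\sigma(c')+\sigma(c'')\le\eta$. The triangle inequality in (EC.3) then gives $L(c)\ge(1-\eta)k$. Moreover, $\|c\|_\infty\le(1+\eta)/r$.
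- Suppose that $|\delta_j|>\eta$ for some $j$. Since $|\sigma(c)-1|\le1$, that term alone gives $L(c)\ge(k/r)(\Lambda\eta-1)=kr$. Moreover, $\|c\|_\infty\le1$.

In both cases, $L(c)\ge(1-\eta)k$ and $L(c)/\|c\|_\infty\ge(1-2\eta)kr$.

For $\mathbf{RSO}$, translate by $T\mathbf 1$ with $T=1/\eta$, so that $v(c)=T-\sigma(c)\in[T-1,T]$. We obtain the following bounds on the optimal loss.

| Problem | Independent transversal | No independent transversal |
|---|---|---|
| $\mathbf{ASO}$, non-negative | $\le f$ | $\ge(1-\eta)k$ |
| $\mathbf{ASO}$, unrestricted | $\le fr$ | $\ge(1-2\eta)kr$ |
| $\mathbf{RSO}$, either setting | $\le f/(T-1)$ | $\ge(1-\eta)k/T$ |

For $f\ge1$, each gap is at least $(1-2\eta)\kappa>(1-\varepsilon)\kappa$. For $f=0$, the optimum is zero in one case and positive in the other. The instance has size polynomial in $|V|$, and $k$ is a fixed multiple of $r$. Both the NP-hardness and the ETH bound follow. □

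### EC.1.5. Bounded feasible sets

We use the theorem of Kadec and Snobar (1971): every $n$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt n$.

**Proof of Theorem 6.** Theorem 1 gives ratio $\kappa$, so it remains to achieve $2\sqrt n+1$ and return the better solution.

Since $\mathcal P$ is bounded, $\psi$ is finite on $\mathbb R^{n+1}$. The set $\Sigma_\nu$ is a translate of the $n$-dimensional space $\Sigma_0=\ker\nu$. Define $B$ by $(Bp)_q=c^\top\hat x_q-t$, so that $\Phi(p)=\|Bp\|_1$. Use an LP to find a minimizer $p^0$ of $\Phi$ on $\Sigma_\nu$. Then $\Phi(p^0)\le z_\nu$.

*Case 1: $Bh=0$ for some non-zero $h=(c,t)\in\Sigma_0$.* This case always occurs when $Q<n$. Here $c\ne0$, because otherwise $Bh=0$ would force $t=0$. As $\mathcal P$ is full-dimensional,
$$\psi(h)+\psi(-h)=\max_{x\in\mathcal P}c^\top x-\min_{x\in\mathcal P}c^\top x>0.$$
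After changing the sign of $h$ if necessary, $\psi(h)>0$. Then
$$\psi(p^0+\theta h)\ge\theta\psi(h)-\psi(-p^0)\to\infty,$$
while $\Phi$ is constant along this ray. The two parts of Lemma EC.4 produce a solution of value $z_\nu$.

*Case 2: $B$ is injective on $\Sigma_0$.* Let $J$ be a projection of $(\mathbb R^Q,\|\cdot\|_1)$ onto $B\Sigma_0$ with norm at most $\sqrt n$. Define $u_q\in\Sigma_0$ by $Bu_q=Je_q$, where $e_q$ is the $q$th unit vector. Then
$$h=\sum_{q=1}^Q(Bh)_q\,u_q\quad\text{for all }h\in\Sigma_0,\qquad\max_q\Phi(u_q)\le\sqrt n.\tag{EC.4}$$
Vectors satisfying (EC.4) can be computed by an LP. It imposes the identity on a basis of $\Sigma_0$ and minimizes $\max_q\Phi(u_q)$.

Let $p^*$ attain $z_\nu$, and set $h=p^*-p^0$ and $\lambda=\Phi(h)\le2z_\nu$. By (EC.4), $p^*$ lies in the convex hull of the points $p^0\pm\lambda u_q$. Since $\psi(p^*)=0$ and $\psi$ is convex, at least one of these points has $\psi\ge0$.

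Apply Lemma EC.4(1) to the $2Q$ rays $p^0\pm\theta u_q$, and keep the point $p^+$ with the least $\Phi$. One of the searches stops at some $\theta\le\lambda$, so
$$\Phi(p^+)\le\Phi(p^0)+\lambda\sqrt n\le(2\sqrt n+1)z_\nu.$$
Lemma EC.4(2) completes the proof. □

The last proof hides a long spike in a nearly round body. This device is familiar from oracle lower bounds for diameters (Brieden et al. 2001).

**Proof of Proposition 1.** Put $d=n-1$. There is a family of $R=O(d^2)$ sign vectors $s_i\in\{\pm1\}^d$ whose coordinates are uniform and four-wise independent when $i$ is uniform (Alon et al. 1986). For $X=s_i^\top w$, we have $\mathbb EX^2=\|w\|_2^2$ and $\mathbb EX^4\le3\|w\|_2^4$. Hölder's inequality gives $\|w\|_2/\sqrt3\le\mathbb E|X|\le\|w\|_2$ (Berger 1997). The matrix $M$ with rows $2s_i/R$ therefore satisfies
$$\|w\|_2\le\|Mw\|_1\le2\|w\|_2.$$
Use the ensemble of Lemma EC.3 with $f=0$ and $k=2R$. It does not depend on $K$.

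Let $K_0$ be the convex hull of the points of $d^{-1}\mathbb Z^d$ with Euclidean norm at most $2$. Each grid cell has diameter at most $1$, so $K_0$ contains the unit ball. Thus
$$\|w\|_2\le\sigma_{K_0}(w)\le2\|w\|_2.$$
For $\theta\in\{\pm1\}^d$ and an integer $\beta$ with $1\le\beta\le\sqrt d/2$, let $K_\theta=\operatorname{conv}(K_0\cup\{-\theta/\beta\})$. Then
$$\sigma_{K_\theta}(w)=\max\{\sigma_{K_0}(w),\ \theta^\top w/\beta\}.$$
The data and all vertices of these polytopes have encoding length bounded by one polynomial in $n$. The algorithm therefore makes at most $n^a$ calls, for some constant $a$. Take
$$\beta=\Big\lceil\sqrt{2\ln\big(4(n^a+1)\big)}\Big\rceil,$$
which is at most $\sqrt d/2$ for large $n$.

Fix a solver for $[-1,1]\times K_0$ that returns vertices. Let the solver for $[-1,1]\times K_\theta$ give the same answer whenever that answer is still optimal, and an optimal vertex otherwise.

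Fix the random bits of the algorithm and run it on the instance with $K_0$. Its queries and its output give at most $n^a+1$ vectors $(c_0,w)$. For uniform $\theta$, Hoeffding's inequality gives $\Pr[\theta^\top w>\beta\|w\|_2]\le e^{-\beta^2/2}$ for each of them. So, with probability at least $3/4$, all of them satisfy $\sigma_{K_\theta}(w)=\sigma_{K_0}(w)$. In that event, the run on the instance with $K_\theta$ is identical.

By averaging, there is a fixed $\theta$ for which, with probability at least $3/4$ over the random bits, the output $c=(c_0,w)$ satisfies $\sigma_{K_\theta}(w)\le2\|w\|_2$. For such an output, Lemma EC.3(1) gives $\|w\|_2\le L(c)/k$ and $|c_0|\le3L(c)/k$. Hence
$$L(c)\ge k\|c\|_\infty/3.$$

In contrast, $w^*=\beta\theta/d$ has $\sigma_{K_0}(w^*)\le2\beta/\sqrt d\le1$, and so $\sigma_{K_\theta}(w^*)=1$. Lemma EC.3(2) gives $z^*_{\rm A}\le2k\beta/\sqrt d$. The ratio is therefore at least $\sqrt d/(6\beta)=\Omega(\sqrt{n/\log n})$.

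For $\mathbf{RSO}$, run the same argument after translating all instances by $(3,0)$. By Lemma EC.3(3), an admissible output of the kind above has loss at least $k/9$, while $z^*_{\rm R}\le2k\beta/\sqrt d$. □
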